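\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Bin}{Bin}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{Example}[lemma]{Example}

\begin{document}
\title{Locally decodable noisy group testing near capacity using left-and-right-regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-adaptive group testing of $N$ items containing a uniformly random set of $K$ defectives, where $K\to\infty$ and $K=o(N)$. Each outcome is flipped with a fixed probability $0<q<\frac12$, and $\epsilon K$ items may be misclassified on average. As $\epsilon\to0$, the information-theoretic limit is $m^*=K\log_2(N/K)/C$ tests, where $C$ is the capacity of the noise channel. We ask how many outcomes must be read to learn the status of \emph{one} item when only $(1+\delta)m^*$ tests are performed. For small fixed $0<\epsilon\le\delta$, and with the outcomes to be read chosen in advance, we show that the answer is $\Theta(\delta^{-1}\log\frac NK)$, with constants depending only on $q$. The lower bound holds for every testing matrix. The upper bound uses a left-and-right-regular graph whose bins are coupled along a Johnson graph, and the same scheme decodes all the items in time $\mc O(K\log\frac NK)$. If the outcomes may be read adaptively and each test contains $\mc O(N/K)$ items, the lower bound still holds up to a factor $\log(1/\delta)$.
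\end{abstract}

\section{Introduction}
In Group Testing (GT), introduced by Dorfman \cite{dorfman}, one looks for $K$ defective items among $N$ by testing pools of items. A test reports, possibly with errors, whether its pool contains a defective. We refer to \cite{survey} for a survey. This paper concerns the approximate version of the problem, in which a small multiple of $K$ items may be misclassified.

The number of tests needed for this version is well understood. For binary symmetric noise of capacity $C$ the limit is $m^*=K\log_2(N/K)/C$. Scarlett and Cevher \cite{sc16} attained it by exhaustive search. For $K=N^\theta$, Coja-Oghlan et al.\ \cite{sparc} attained it in time polynomial in $N$ by spatial coupling. Both decoders are global: the decision on an item may depend on essentially all the outcomes.

Schemes based on sparse-graph codes work with small parts of the data. The SAFFRON scheme of Lee et al.\ \cite{saffron} places each item in a few bins and identifies a defective from the tests of a bin. Vem, Janakiraman and Narayanan \cite{vem} made the graph regular on both sides. This reduces the tests per bin to $\mc O(\log\frac NK)$, and both the total number of tests and the noiseless decoding time to $\mc O(K\log\frac NK)$. The number of tests, however, is a large multiple of $m^*$. The later fast decoders of \cite{gacha,wgg} do not reach the limit either.

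The closest earlier work on deciding a single item is the \emph{separate decoding} of Malyutov and Mateev \cite{mm}, which scores an item by the outcomes of its own tests. Scarlett and Cevher \cite{sc18} showed that it achieves approximate recovery with about $m^*/\ln2$ tests. Thus $\mc O(\log\frac NK)$ outcomes per item suffice at a $44\%$ overhead. This leaves open whether such local decisions remain possible as the overhead tends to zero, and at what price. The analogous question has been studied in data compression \cite{makhdoumi,mazumdar}. There the encoder sees the whole source, whereas in GT the tests of each item are fixed without knowing which other items are defective.

\subsection*{Our Contributions}
Call the number of outcomes read to decide one item the \emph{locality} of a scheme. We determine the optimal locality near capacity, up to constants depending on the noise level $0<q<\frac12$, whenever $K\to\infty$ and $K=o(N)$.

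In Sec.~\ref{Sec:Scheme} we construct, for any fixed $\delta,\epsilon\in(0,1)$, a scheme with at most $(1+\delta)m^*$ tests, at most $\epsilon K$ expected errors and locality $\mc O(\delta^{-1}\log\frac NK)$. It decodes all the items in time $\mc O(K\log\frac NK)$. It therefore approaches the number of tests of \cite{sc16,sparc} with the order of complexity of \cite{vem}.

In Sec.~\ref{Sec:Lower} we show that, for small $\delta$ and $\epsilon\le\delta$, locality $\Omega(\delta^{-1}\log\frac NK)$ is necessary for every testing matrix if the outcomes to be read are fixed in advance. For adaptive reading we lose a factor $\log(1/\delta)$ and assume that the tests have size $\mc O(N/K)$.

The upper bound may be surprising, because a bin that is decoded on its own should need about $\delta^{-2}\log\frac NK$ tests (see Sec.~\ref{Sec:Review}). To do better we borrow an idea from optimal-access regenerating codes \cite{yebarg}: the data are indexed by a high-dimensional set, and each user reads one slice of it. The construction rests on the familiar fact that a single coordinate is much more stable under noise than a majority \cite{odonnell}. We exploit this through a load-balancing flow, in the spirit of \cite{hajek}.

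\section{Problem Statement}
The defective set $S$ is uniform among the $K$-subsets of the $N$ items. A testing matrix $\mbf A\in\{0,1\}^{m\times N}$ produces the outcomes
\begin{equation*}
Y=U(S)+Z ,
\end{equation*}
where $U(S)$ is the Boolean OR of the columns in $S$, the entries of $Z$ are independent Bernoulli$(q)$ variables, and addition is modulo $2$. Logarithms are to base $2$ and $H_2$ is the binary entropy function. Put
\begin{equation*}
L=\log\frac NK,\qquad C=1-H_2(q),\qquad m^*=\frac{KL}{C}.
\end{equation*}
Throughout, $q\in(0,\frac12)$, $\delta$ and $\epsilon$ are fixed, and the theorems hold for all sufficiently large $K$ and $N/K$.

\begin{definition}[Local scheme]
An $(m,t,\epsilon)$-scheme consists of a matrix with at most $m$ rows and, for every item $x$, a set $Q_x$ of at most $t$ tests together with a rule that accepts or rejects $x$ from $Y_{Q_x}$. The set $\hat S$ of accepted items must satisfy $\E|S\triangle\hat S|\le\epsilon K$. In a scheme with \emph{adaptive reading}, the rule for $x$ may be any decision tree of depth at most $t$ on $Y$.
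\end{definition}

The tests themselves are always non-adaptive. Randomizing a scheme does not help, since some value of the random seed does at least as well as the average.

\section{Review: Regular-SAFFRON}
\label{Sec:Review}
The scheme of \cite{vem} assigns items to $\Theta(K)$ bins by a left-and-right-regular graph. A bin has $\Theta(N/K)$ items, so an item is named within its bin by about $L$ bits. The tests of the bin spell out an encoding of this name, called the signature. The bin decoder reads a signature when it is alone in the bin, or when it shares the bin with one known defective. For $K$ at most a fixed power of $N$ below one, the scheme outputs no false positive with high probability. Our error criterion is weaker in this respect, since it allows errors of both kinds.

Bins with many defectives are useless to this decoder. A natural remedy is to take disjoint bins with $k$ defectives on average and to decode their signatures jointly. The following estimate of its cost is only motivation and is not used later. The number of defectives in a bin fluctuates by about $\sqrt k$, so the bin needs about $(k+\sqrt k)L/C$ tests. The overhead is then $\delta\approx k^{-1/2}$ and the locality is of order $\delta^{-2}L$. Our aim is to reduce the overhead to $\mc O(1/k)$ while still reading $\mc O(kL)$ outcomes.

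As in \cite{saffron,vem}, the signatures are protected by an error-correcting code. We use the following result.

\begin{lemma}[Expander codes \cite{ss}]
\label{Lem:SS}
For every $\zeta>0$ there are $\alpha>0$ and binary linear codes of rate at least $1-\zeta$, whose lengths include all large multiples of a fixed integer, that can be decoded from a fraction $\alpha$ of errors in linear time.
\end{lemma}

\section{Proposed Scheme}
\label{Sec:Scheme}
The scheme has integer parameters $J,k,g,h$. They are chosen in this order, each large compared with the earlier ones, and they do not depend on $K$ or $N$. The parameter $J$ depends only on $q$, and $k$ will be of order $1/\delta$. Put $d=\ln2$ and
\begin{equation*}
n=kg^3,\quad s=kg^2,\quad j=Jg^2,\quad N_0=\Big\lceil\frac{N}{Kg^2}\Big\rceil .
\end{equation*}

\begin{definition}[Bins and packets]
Split the items into \emph{classes} of $N_0$ items, and the classes into \emph{groups} of $n$ classes. The last group is padded with non-defective dummy items. Every group is tested separately in the same way.

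The \emph{bins} of a group are all the $s$-subsets of its $n$ classes, and an item belongs to the bins that contain its class. Two bins $a,a'$ are \emph{neighbors} if $|a\setminus a'|=j$. The \emph{window} $\mc W_i$ of class $i$ is the set of bins containing $i$. A \emph{packet} of class $i$ is a pair $(i,\{a,a'\})$, where $a,a'\in\mc W_i$ are neighbors.
\end{definition}

The graph between items and bins is left-and-right-regular. On average a class holds about $g^{-2}$ defectives, a bin about $k$ and a group about $kg$. A window consists of a fraction $1/g$ of the bins. Each bin of $\mc W_i$ has $\Delta=\binom{s-1}{j}\binom{n-s}{j}$ neighbors in $\mc W_i$, so each class has $T=|\mc W_i|\Delta/2$ packets.

From the point of view of class $i$, a packet of any class is \emph{inner} if both its bins lie in $\mc W_i$, and \emph{crossing} if exactly one does. Among the $\Delta$ packets that another class has at a bin of $\mc W_i$, the fraction of crossing packets is
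\begin{equation}
\label{Eqn:Crossing}
\frac{j}{s-1}\le\frac{2J}{k}.
\end{equation}

\begin{Example}
As a small illustration take $(n,s,j)=(5,3,1)$. At bin $123$, class $2$ has four packets, which lead to the bins $124$, $125$, $234$ and $235$. For class $1$ the first two are inner and the last two are crossing.
\end{Example}

Let $A$ be the constant from Lemma~\ref{Lem:Cut} below, and put
\begin{equation*}
\eta=\frac Ak,\quad \sigma=\frac{d}{k\Delta},\quad R=\frac{(1-\eta)C}{d},\quad w=\lfloor2h\sigma R\rfloor .
\end{equation*}

\begin{definition}[Signatures and tests]
Encode the index of an item within its class by the code of Lemma~\ref{Lem:SS} with $\zeta=1/k$. Cut the result into blocks of $(T-2\lfloor T/k\rfloor)w$ bits, padding the last block. Each block is sent in one \emph{round}. It is encoded by a Reed--Solomon code of length $T$ over $GF(2^w)$, and this assigns a value to each packet of the class.

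For every packet, every value and each of the two bins of the packet, draw a \emph{word} in $\{0,1\}^h$. All entries of all words are independent and equal $1$ with probability $1-e^{-\sigma}$. The same words serve for all rounds and groups.

In each round every bin has $h$ new tests. An item joins the tests of a bin that are indicated by the OR of the words of its $\Delta$ packets at that bin. In addition, every class is tested as a single pool $\lceil\sqrt L\rceil$ times.
\end{definition}

\subsection*{Decoding}
A class is \emph{active} if it contains a defective. A set $\mc A$ of classes of a group is \emph{admissible} if $\big||\mc A|-kg\big|\le(kg)^{2/3}$. The decoder for an item of class $i$ reads the class tests of its group and the tests of $\mc W_i$.

It first estimates the set of active classes by majority votes. It rejects the item unless this set is admissible and contains $i$. In each round it then estimates the values of all inner packets of active classes, treating the crossing packets as noise (Lemma~\ref{Lem:Window}). Finally it decodes the Reed--Solomon and expander codes of class $i$, and accepts the item if the result is its index. At most one item per class is accepted.

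For the analysis, fix an admissible active set $\mc A\ni i$ with one defective in each active class. From now on only the packets of active classes are counted. For $a\in\mc W_i$ let $\kappa_a=|a\cap\mc A|-1$. The \emph{load} of a set of packets at $a$ is $\sigma$ times the number of them that have $a$ as a bin. The OR of words with total load $v$ is $0$ in a given test with probability $e^{-v}$. The total load $z_a$ and the crossing load $y_a$ at $a$ satisfy, by \eqref{Eqn:Crossing},
\begin{equation}
\label{Eqn:Loads}
z_a=\frac{d(\kappa_a+1)}{k},\qquad y_a\le\frac{2J}{k}z_a .
\end{equation}

Over the random words, one round in the window is $h$ uses of a memoryless multiple-access channel whose users are the inner packets. For a set $\mc E$ of inner packets, let $I(\mc E)$ be the mutual information, per channel use, between the words of $\mc E$ and the outcomes, given the other inner words. Define
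\begin{equation*}
\psi(v)=H_2\big(q+(1-2q)e^{-v}\big)-H_2(q),\quad \Psi(v)=e^v\psi(v).
\end{equation*}
The function $\psi$ is smooth and attains its maximum $C$ at $v=d$.

\begin{lemma}[Information in a bin]
\label{Lem:Bin}
If $\mc E$ has load $x_a$ at $a$, then $I(\mc E)=\sum_{a\in\mc W_i}I_a$, where
\begin{equation*}
I_a=e^{-z_a}\big[\Psi(x_a+y_a)-\Psi(y_a)\big].
\end{equation*}
Moreover $\Psi(0)=0$, $\Psi'(0)<\infty$, and $\Psi''\le-c_0$ on $[0,2d]$ for some $c_0=c_0(q)>0$.
\end{lemma}
\begin{proof}
Different bins have independent words and noise, so their contributions add. Drop the subscript $a$. A test is informative only if the conditioned words are all $0$ in it, which has probability $e^{-(z-x-y)}$. In that case the outcome has entropy $H_2(q)+\psi(x+y)$. Given also the words of $\mc E$, it has entropy $H_2(q)+e^{-x}\psi(y)$. This proves the formula.

Let $\phi(u)$ be the divergence of Bernoulli$(q)$ from Bernoulli$(q+(1-2q)u)$. Differentiation gives $\Psi'(v)=\phi(u)/u$ with $u=e^{-v}$. Since $\phi(0)=0$ and $\phi''>0$, the ratio $\phi(u)/u$ has a positive derivative on $(0,1]$. Hence $\Psi''$ is negative and continuous on $[0,2d]$.
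\end{proof}

The main difficulty is that $\kappa_a$ fluctuates by $\sqrt k$, which is far more than the margin $\eta k$. About half of the bins are therefore overloaded. The next lemma shows that a small flow between neighbors removes the excess, up to a relative error $\mc O(1/k)$. Call $\kappa$ \emph{typical} if $|\kappa-k|\le k^{2/3}$, and write $\xi=(\kappa-k)/k$.

\begin{lemma}[Balancing flow]
\label{Lem:Flow}
For all $\theta,B_0>0$ there are $J$ and $B$ such that the following holds for large $k$. Given $\kappa$, let $\nu\sim\Bin(\kappa,J/k)$ and $\nu'\sim\Poi(J)$ be independent, and put $\kappa'=\kappa-\nu+\nu'$. There is a function $f$ with $f(\kappa,\kappa')=-f(\kappa',\kappa)$ and $|f|\le\theta$ such that, for every typical $\kappa$,
\begin{equation*}
\E\big[f(\kappa,\kappa')\mid\kappa\big]\ge\xi+B_0\xi^2-B/k .
\end{equation*}
\end{lemma}
\begin{proof}
All expectations are conditional on a typical $\kappa$. Let $\Gamma(\mu)=\E\sgn(\Poi(\mu)-\Poi(J))$, the two variables being independent. Differentiating in $\mu$ takes a forward difference of $\sgn$. Hence $\Gamma(J)=0$, $|\Gamma''|\le4$, and $\Gamma'(J)$ is at least the probability that two independent $\Poi(J)$ variables are equal. By Chebyshev's inequality, $\Poi(J)$ puts mass at least $3/4$ on at most $5\sqrt J$ integers. The Cauchy--Schwarz inequality then gives
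\begin{equation*}
\beta:=J\,\Gamma'(J)\ge\sqrt J/9 .
\end{equation*}
Fix $J$ so that $\beta\ge\max(1,2/\theta)$. The total variation distance between $\nu$ and $\Poi(J(1+\xi))$ is at most $\kappa(J/k)^2\le2J^2/k$. By Taylor's theorem,
\begin{equation}
\label{Eqn:Flow1}
\E\big[\beta^{-1}\sgn(\kappa-\kappa')\big]\ge\xi-2J^2\xi^2-4J^2/k .
\end{equation}

A second flow handles the quadratic term. Let
\begin{equation*}
f_2(\kappa,\kappa')=\frac{(\kappa-k)^2-(\kappa'-k)^2}{Jk}.
\end{equation*}
The variable $\kappa'-k$ has mean $(1-J/k)(\kappa-k)$ and variance at most $3J$. Hence
\begin{equation}
\label{Eqn:Flow2}
\E f_2\ge\xi^2-3/k .
\end{equation}
With $V=|\nu-\nu'|$ we have $|f_2|\le V(2k^{2/3}+V)/(Jk)$. The moments of $V$ are bounded in terms of $J$, so $\E|f_2|^3=\mc O(1/k)$. Let $\tilde f_2$ be $(B_0+2J^2)f_2$ clipped to $[-\theta/2,\theta/2]$. By the third-moment bound, clipping changes the mean by $\mc O(1/k)$. By \eqref{Eqn:Flow1} and \eqref{Eqn:Flow2}, the function $f=\beta^{-1}\sgn(\kappa-\kappa')+\tilde f_2$ has the required properties.
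\end{proof}

We now show that any set of packets containing a noticeable part of class $i$ carries fewer bits than the window reveals about it.

\begin{lemma}[Cut condition]
\label{Lem:Cut}
There are $J$ and $A$, depending only on $q$, such that the following holds when $k$ is large and $g$ is large in terms of $k$. For every admissible $\mc A\ni i$ and every set $\mc E$ of inner packets that contains more than $T/k$ packets of class $i$,
\begin{equation*}
I(\mc E)>2\sigma R\,|\mc E| .
\end{equation*}
\end{lemma}
\begin{proof}
Let $a$ be uniform in $\mc W_i$ and let $a'$ be a uniform neighbor of $a$ in $\mc W_i$. The pair $(a,a')$ is exchangeable. Every inner packet has two bins in the window, so $\sum_ax_a=2\sigma|\mc E|$. It therefore suffices to prove $\E[I_a-Rx_a]>0$. Let
\begin{equation*}
u_a=\frac{x_a}{z_a-y_a}\in[0,1]
\end{equation*}
be the fraction of the inner packets at $a$ that lie in $\mc E$. Implied constants below depend only on $q$, $J$ and $A$.

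\emph{Step 1: the distribution of the loads.} Let $\nu$ and $\nu'$ count the active classes in $a\setminus a'$ and in $a'\setminus a$, so that $\kappa_{a'}=\kappa_a-\nu+\nu'$. The variable $\kappa_a$ is hypergeometric. Given $a$, the variables $\nu$ and $\nu'$ are independent and hypergeometric. As $g\to\infty$, uniformly over admissible $\mc A$, the law of $\kappa_a$ tends to $\Poi(k)$. For each fixed value of $\kappa_a$, the conditional law of $(\nu,\nu')$ tends to the law in Lemma~\ref{Lem:Flow}. In particular $\kappa_a-\nu$ tends to $\Poi(k-J)$. By the Chernoff bound, for large $k$ and then large $g$,
\begin{equation}
\label{Eqn:Tail}
\Pr\big(\kappa_a\text{ is not typical, or }\kappa_a-\nu<k/2\big)\le k^{-8}.
\end{equation}
Also $\E z_a^2=\mc O(1)$. By Cauchy--Schwarz, the event in \eqref{Eqn:Tail} contributes $\mc O(k^{-4})$ to $\E[1+z_a]$.

\emph{Step 2: one typical bin.} Suppose $\kappa_a$ is typical and drop the subscript $a$. For large $k$ we have $z\le2d$ and $z-y\ge d/2$. The strong concavity in Lemma~\ref{Lem:Bin} gives
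\begin{equation*}
I_a\ge u\,e^{-z}\big[\Psi(z)-\Psi(y)\big]+c_1u(1-u),
\end{equation*}
where $c_1>0$ depends only on $q$. By \eqref{Eqn:Loads}, $z=d(1+\xi+1/k)$ and $\Psi(y)=\mc O(1/k)$. Since $\psi'(d)=0$, there is $B_0$, depending only on $q$, with
\begin{equation*}
e^{-z}\Psi(z)=\psi(z)\ge C(1-B_0\xi^2)-\mc O(1/k).
\end{equation*}
Finally $Rx\le uRz\le uC(1+\xi+1/k-\eta/2)$. Combining these bounds,
\begin{equation}
\label{Eqn:OneBin}
I_a-Rx\ge c_1u(1-u)+Cu\Big(\frac\eta2-\xi-B_0\xi^2-\frac{B'}{k}\Big),
\end{equation}
where $B'$ depends only on $q$ and $J$.

\emph{Step 3: applying the flow.} Take $J$, $B$ and $f$ from Lemma~\ref{Lem:Flow} with this $B_0$ and with $\theta=c_1/(8C)$. Put $A=2(B+B'+2)$ and write $f=f(\kappa_a,\kappa_{a'})$. By Step 1, for large $g$ every bin with typical $\kappa_a$ satisfies $\E[f\mid a]\ge\xi+B_0\xi^2-(B+1)/k$. The last bracket in \eqref{Eqn:OneBin} is then at least $1/k-\E[f\mid a]$. For the other bins we use $I_a-Rx_a\ge-Rz_a$. Averaging gives
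\begin{multline}
\label{Eqn:Average}
\E[I_a-Rx_a]\ge c_1\E[u_a(1-u_a)]+\frac Ck\E u_a\\
-C\,\E[u_af]-\mc O(k^{-4}).
\end{multline}
By exchangeability and the antisymmetry of $f$,
\begin{equation}
\label{Eqn:Anti}
\E[u_af]=\tfrac12\E[(u_a-u_{a'})f]\le\tfrac\theta2\,\E|u_a-u_{a'}| .
\end{equation}

\emph{Step 4: neighbors share their packets.} For an inner packet on $\{a,a'\}$, let $\chi$ be the indicator that it lies in $\mc E$. Then $|u_a-u_{a'}|\le|u_a-\chi|+|u_{a'}-\chi|$. The pair $\{a,a'\}$ carries $\kappa_a+1-\nu$ packets. The bin $a$ has at most $\Delta(\kappa_a+1)$ inner packets, and the average of $|u_a-\chi|$ over them is $2u_a(1-u_a)$. Summing over all inner packets and dividing by $T$,
\begin{equation*}
\E\big[(\kappa_a+1-\nu)|u_a-u_{a'}|\big]\le4\E\big[(\kappa_a+1)u_a(1-u_a)\big].
\end{equation*}
Together with \eqref{Eqn:Tail} this yields
\begin{equation*}
\E|u_a-u_{a'}|\le16\,\E[u_a(1-u_a)]+\mc O(k^{-4}).
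\end{equation*}
Substitute this bound and \eqref{Eqn:Anti} into \eqref{Eqn:Average}. Since $8C\theta=c_1$,
\begin{equation}
\label{Eqn:Final}
\E[I_a-Rx_a]\ge\frac Ck\E u_a-\mc O(k^{-4}).
\end{equation}

Let $\omega_a$ be the fraction of the $\Delta$ packets of class $i$ at $a$ that lie in $\mc E$. Then $\E\omega_a>1/k$ and $u_a\ge\omega_a/(\kappa_a+1)$. By \eqref{Eqn:Tail}, $\E u_a\ge1/(4k^2)$. The right side of \eqref{Eqn:Final} is therefore positive for large $k$.
\end{proof}

\begin{lemma}[Window decoder analysis]
\label{Lem:Window}
Fix $k$ and $g$ as in Lemma~\ref{Lem:Cut}. There is a decoder that, given $\mc A$ and the outcomes of one round in $\mc W_i$, finds the values of all but at most $T/k$ packets of class $i$ with probability $1-o(1)$ as $h\to\infty$. The probability is over the words and the noise, and the bound is uniform in $\mc A$, $i$ and the transmitted values.
\end{lemma}
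\begin{proof}
We use the standard joint decoding argument for multiple-access channels \cite{elgamal}. For an assignment $\mbf v$ of values to the inner packets and a set $\mc E$ of inner packets, let
\begin{equation*}
\imath_{\mc E}(\mbf v)=\log\frac{\Pr(\text{outcomes}\mid\text{all words of }\mbf v)}{\Pr(\text{outcomes}\mid\text{words of }\mbf v\text{ outside }\mc E)}.
\end{equation*}
The decoder outputs any $\mbf v$ with $\imath_{\mc E}(\mbf v)\ge hI(\mc E)-h^{2/3}$ for all $\mc E$. The number of sets $\mc E$ does not depend on $h$, so the true assignment passes with probability $1-o(1)$ by Chebyshev's inequality.

Suppose $\mbf v$ differs from the truth exactly on $\mc E$. Its words on $\mc E$ are independent of the true words and of the outcomes, so $\E\,2^{\imath_{\mc E}(\mbf v)}\le1$. By Markov's inequality and the union bound, some such $\mbf v$ passes with probability at most $2^{w|\mc E|-hI(\mc E)+h^{2/3}}$. As $w\le2h\sigma R$, Lemma~\ref{Lem:Cut} shows that this tends to zero whenever $\mc E$ contains more than $T/k$ packets of class $i$. There are only finitely many choices of $\mc A$, $i$ and $\mc E$.
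\end{proof}

\begin{theorem}
\label{Thm:Upper}
For every $q\in(0,\frac12)$ there is a constant $A_q$ such that, for all $\delta,\epsilon\in(0,1)$ and all large $K$ and $N/K$, there is an $(m,t,\epsilon)$-scheme with
\begin{equation*}
m\le(1+\delta)m^*,\qquad t\le\frac{A_q}{\delta}\log\frac NK .
\end{equation*}
The whole set $\hat S$ can be computed with $\mc O(K\log\frac NK)$ operations on words of $\mc O(\log N)$ bits. The constant in the running time depends on $q$, $\delta$ and $\epsilon$.
\end{theorem}
\begin{proof}
\emph{Tests and locality.} A round uses $|\mc W_i|h$ tests of a window. For large $h$ it carries at least
\begin{equation*}
\Big(1-\frac2k\Big)Tw\ge\Big(1-\frac3k\Big)(1-\eta)\frac Ck\,|\mc W_i|h
\end{equation*}
bits of the expander codeword, whose length is at most $L/(1-1/k)+\mc O(1)$. A window therefore has at most $(1+\mc O(1/k))kL/C$ tests in total, where the constant depends only on $q$. The bins of a group have $g$ times as many tests, and the class tests add $\mc O(\sqrt L)$ per group. There are at most $K/(kg)+1$ groups. Hence $m\le(1+\mc O(1/k))m^*$ and $t\le2kL/C$. Taking $k$ to be a large multiple of $1/\delta$, rounded up, gives both bounds.

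\emph{Errors.} Call a group \emph{good} if no class has two defectives, its active set is admissible, and all majority votes are correct. As $K,N/K\to\infty$, the numbers of defectives in the classes of an unpadded group tend to independent $\Poi(g^{-2})$ variables. Such a group fails to be good with probability at most $k/g+(kg)^{-1/3}+o(1)$.

At most $2kg$ items are accepted in any group, and the number of defectives in a group has second moment $\mc O(k^2g^2)$. By Cauchy--Schwarz, for large $g$ the groups that are not good cause at most $\epsilon K/3$ errors on average. The padded group causes $\mc O(1)$ errors on average.

In a good group no item of an inactive class is accepted. For an active class, Lemma~\ref{Lem:Window} and the Reed--Solomon code recover each block except with a probability $\epsilon'$ that tends to zero as $h\to\infty$. By Markov's inequality the expander decoder fails with probability at most $\epsilon'/\alpha$, and a failure causes at most two errors. For large $h$ these amount to at most $\epsilon K/3$ errors on average. Some choice of the words therefore gives $\E|S\triangle\hat S|\le\epsilon K$.

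\emph{Complexity.} One round is decoded by exhaustive search in constant time, so one class is decoded in time $\mc O(L)$. There are $\mc O(K)$ classes.
\end{proof}

\section{Lower Bound on the Locality}
\label{Sec:Lower}
We now consider an arbitrary $(m,t,\epsilon)$-scheme, possibly with adaptive reading, with $m\le(1+\delta)m^*$ and $\epsilon\le\delta$. The idea is to add $\Theta(\delta K)$ further defectives. The tests have no room left for them, and we show that the information about a single defective then drops by a constant factor. This is in the spirit of the all-or-nothing results for Bernoulli designs \cite{truong}. A decoder that reads few outcomes, on the other hand, hardly notices the change.

Let $X_1,\dots,X_b$ be distinct items drawn uniformly from outside $S$, and put
\begin{equation*}
S'=S\cup\{X_1,\dots,X_b\},\quad Y'=U(S')+Z,\quad\gamma=b/K .
\end{equation*}
Let $P$ and $P'$ be the laws of $Y$ and $Y'$. Let $P_x$ be the law of $Y$ given $x\in S$, and $P'_x$ the law of $Y'$ given $x\in S'$. Given $S'$, each $X_l$ is uniform in $S'$. Therefore
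\begin{equation*}
\mc I:=I(X_l;Y')=\frac1N\sum_xD(P'_x\|P').
\end{equation*}

\begin{lemma}[Overloading]
\label{Lem:Overload}
There are $A_1$ and $\delta_0>0$, depending only on $q$, such that $\delta\le\delta_0$ and $b=\lceil A_1\delta K\rceil$ imply $\mc I\le0.8L$ for large $K$ and $N/K$.
\end{lemma}
\begin{proof}
We have $H(S)\ge KL$ and
\begin{equation*}
H(S\mid Y)\le NH_2(\epsilon K/N)\le\epsilon KL+\mc O(K).
\end{equation*}
Since $H(Y\mid S)=mH_2(q)$, it follows that
\begin{equation}
\label{Eqn:Deficit}
m-H(Y)=mC-I(S;Y)\le3\delta KL .
\end{equation}

Call a test \emph{large} if it has more than $0.7N/K$ items. It contains no defective with probability at most $e^{-0.7}<\frac12$. Its outcome therefore has entropy at most $1-c_2$ for some $c_2=c_2(q)>0$. By \eqref{Eqn:Deficit} there are at most $3\delta KL/c_2$ large tests. Write $\mbf X=(X_1,\dots,X_b)$, and let $\mc T$ be the set of tests that contain some $X_l$. Then
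\begin{equation}
\label{Eqn:Hit}
\E|\mc T|\le0.7\,bm/K+3\delta KL/c_2 .
\end{equation}

Given $\mbf X$, the vector $Y'$ equals $Y$ outside $\mc T$. On $\mc T$ it consists of independent bits of entropy $H_2(q)$. Hence
\begin{align*}
H(Y'\mid\mbf X)&\ge H(Y\mid\mbf X)-C\,\E|\mc T|\\
&\ge H(Y)-b-C\,\E|\mc T| ,
\end{align*}
where we used $I(S;\mbf X)\le b$, which holds when $K+b\le N/2$. This bounds $I(\mbf X;Y')$ from above. From below,
\begin{equation*}
I(\mbf X;Y')\ge H(\mbf X)-\sum_lH(X_l\mid Y')\ge b\,\mc I-b .
\end{equation*}
Using $H(Y')\le m$, \eqref{Eqn:Deficit} and \eqref{Eqn:Hit}, we obtain
\begin{equation*}
\mc I\le2+0.7(1+\delta)L+3(1+1/c_2)\,\delta KL/b .
\end{equation*}
Take $A_1=60(1+1/c_2)$ and $\delta_0=1/(4A_1)$.
\end{proof}

From now on $b$ is as in Lemma~\ref{Lem:Overload}, so $A_1\delta\le\gamma\le2A_1\delta\le\frac12$. Put $\Lambda=\log\frac{1-q}{q}$. Given the defective set, changing one bit of a pattern of outcomes, or one noiseless outcome, changes the probability of the pattern by a factor of at most $2^\Lambda$. The first of these properties is preserved under any mixture of defective sets.

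\begin{lemma}[Stability of short patterns]
\label{Lem:Stable}
For every set $Q$ of at most $t$ tests and every $y\in\{0,1\}^Q$,
\begin{equation*}
\Pr(Y'_Q=y)\le2^{\Lambda\gamma t}\Pr(Y_Q=y).
\end{equation*}
\end{lemma}
\begin{proof}
Given $S'$, the set $S$ is obtained by deleting $b$ uniformly chosen elements. In each test that meets $S'$ choose one element of $S'$. The noiseless outcome changes only if that element is deleted, which has probability at most $\gamma$. The number $V$ of changes in $Q$ thus has conditional mean at most $\gamma t$. By Jensen's inequality,
\begin{align*}
\Pr(Y_Q=y\mid S')&\ge\Pr(Y'_Q=y\mid S')\,\E[2^{-\Lambda V}\mid S']\\
&\ge2^{-\Lambda\gamma t}\Pr(Y'_Q=y\mid S').
\end{align*}
Averaging over $S'$ proves the lemma.
\end{proof}

\begin{theorem}
\label{Thm:Lower}
For every $q\in(0,\frac12)$ there are $a_q,\delta_0>0$ such that the following holds for $0<\epsilon\le\delta\le\delta_0$ and all large $K$ and $N/K$. Every $(m,t,\epsilon)$-scheme with $m\le(1+\delta)m^*$ satisfies
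\begin{equation*}
t\ge\frac{a_q}{\delta}\log\frac NK .
\end{equation*}
If adaptive reading is allowed and every test contains at most $\rho N/K$ items, for a fixed $\rho\ge1$, then
\begin{equation*}
t\ge\frac{a_q}{\rho\,\delta\log(1/\delta)}\log\frac NK .
\end{equation*}
\end{theorem}
\begin{proof}
Let $\alpha_x$ and $\beta_x$ be the probabilities that $x$ is accepted under $P_x$ and under $P$. Their averages over $x$ satisfy
\begin{equation}
\label{Eqn:AlphaBeta}
\bar\alpha=\frac{\E|S\cap\hat S|}{K}\ge1-\epsilon,\qquad\bar\beta=\frac{\E|\hat S|}{N}\le2^{1-L}.
\end{equation}
We couple $P_x$ and $P'_x$ by drawing $S$ given $x\in S$, adding $b$ new uniform items, and using the same noise. We also use the Donsker--Varadhan inequality: for every positive function $G$,
\begin{equation}
\label{Eqn:DV}
D(P'_x\|P')\ge\E_{P'_x}\log G-\log\E_{P'}G .
\end{equation}

\emph{Fixed reading.} Let $G_x(y)=P_x(y_{Q_x})/P(y_{Q_x})$. By data processing, $\E_{P_x}\log G_x$ is at least the binary divergence of $\alpha_x$ from $\beta_x$. By convexity and \eqref{Eqn:AlphaBeta}, its average over $x$ is at least $(1-\epsilon)L-2$.

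Changing one outcome changes $\log G_x$ by at most $2\Lambda$. In the coupling, given $S'$, each of its elements other than $x$ is new with probability $b/(K+b-1)\le\gamma$. As in Lemma~\ref{Lem:Stable}, each outcome then changes with probability at most $\gamma$. Hence
\begin{equation*}
\E_{P'_x}\log G_x\ge\E_{P_x}\log G_x-2\Lambda\gamma t .
\end{equation*}
Lemma~\ref{Lem:Stable} gives $\E_{P'}G_x\le2^{\Lambda\gamma t}$. By \eqref{Eqn:DV} and Lemma~\ref{Lem:Overload},
\begin{equation*}
0.8L\ge\mc I\ge(1-\epsilon)L-2-3\Lambda\gamma t .
\end{equation*}
Since $\epsilon\le\delta_0<0.01$ and $\gamma\le2A_1\delta$, the first bound follows.

\emph{Adaptive reading.} An accepting leaf of the tree of $x$ specifies a set $Q$ of at most $t$ tests and a pattern $z\in\{0,1\}^Q$. With $d_H$ denoting Hamming distance, let
\begin{equation*}
G_x(y)=2^{-L}+\sum_{(Q,z)}\gamma^{\,d_H(y_Q,z)},
\end{equation*}
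where the sum is over the accepting leaves. For each leaf we have $\Pr(Y_Q=y)\le2^{\Lambda d_H(y,z)}\Pr(Y_Q=z)$. The leaves are disjoint events, so Lemma~\ref{Lem:Stable} gives
\begin{equation*}
\E_{P'}G_x\le2^{-L}+2^{\Lambda\gamma t}(1+2^\Lambda\gamma)^t\beta_x .
\end{equation*}
By Jensen's inequality and \eqref{Eqn:AlphaBeta}, the average of $\log\E_{P'}G_x$ over $x$ is at most $-L+2+\mc O(\gamma t)$.

Next run the tree on $Y$ in the coupling. If it rejects, we use $G_x(Y')\ge2^{-L}$. If it accepts at the leaf $(Q,z)$, we use $G_x(Y')\ge\gamma^{d_H(Y'_Q,Y_Q)}$. Given $S$ and the noise, a fixed test contains a new item with probability at most $b\rho N/(K(N-K))\le2\rho\gamma$. Therefore
\begin{equation*}
\E_{P'_x}\log G_x\ge-(1-\alpha_x)L-2\rho\gamma t\log(1/\gamma).
\end{equation*}
By \eqref{Eqn:DV} and Lemma~\ref{Lem:Overload},
\begin{equation*}
0.8L\ge(1-\epsilon)L-2-\mc O\big(\rho\gamma t\log(1/\gamma)\big),
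\end{equation*}
with a constant depending only on $q$. Since $A_1\delta\le\gamma\le2A_1\delta$, the second bound follows.
\end{proof}

\section{Conclusion}
For approximate recovery under binary symmetric noise, Theorems~\ref{Thm:Upper} and~\ref{Thm:Lower} show that coming within a factor $1+\delta$ of the optimal number of tests costs $\Theta(\delta^{-1}\log\frac NK)$ outcomes read per item, when these outcomes are fixed in advance and $\epsilon\le\delta$ are small. The optimum is attained, up to a constant factor, on a left-and-right-regular graph with total decoding time $\mc O(K\log\frac NK)$.

The construction is asymptotic. Its number of bins per group and its decoding constant are very large, and we make no claim for practical values of $N$. We have not determined the leading constant of the locality, or whether adaptive reading really saves a logarithmic factor. The lower bound uses $q>0$ through $\Lambda$, so the noiseless case remains open.

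\end{document}
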